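# Waiting for the First Intervention: A Short Proof of Threshold Optimality for Risk-Aware Restless Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Restless Multi-Armed Bandits (RMABs) are used to decide which patients a health worker should contact each day. The main theorem of Mate, Perrault and Tambe (AAMAS 2021) gives a condition under which a forward threshold policy is optimal for an arm whose reward is a non-decreasing function of the belief. A companion theorem treats reverse thresholds. Their proof uses six lemmas to establish, and repeatedly tighten, upper and lower bounds on the slope of the value function. We offer three things. (1) We prove both theorems from one geometric sum and one linear equation, by considering the time of the first intervention. (2) The proof needs weaker hypotheses, which do not involve the discount factor. (3) For linear rewards, it shows that every Collapsing Bandit has an optimal forward or reverse threshold policy.

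## KEYWORDS

Restless Multi-Armed Bandits; Threshold Policies; Collapsing Bandits; Optimal Stopping; POMDP

## 1 INTRODUCTION

A community health worker who supervises a long course of medication can reach only a few patients on any day. A call reveals whether the patient is adhering and makes future adherence more likely. Between calls, the worker has only a belief about the patient's state. Mate, Perrault and Tambe [5] model this task as an RMAB whose reward is a non-decreasing function of that belief, which lets the planner express attitudes towards risk and fairness.

Their guarantees rest on one structural result: under an explicit condition, the optimal action for a patient changes at most once as the belief increases (Theorems 1 and 2 of [5]). The proof bounds the slope of the value function from below and from above. Each bound takes three lemmas: an induction on the horizon gives a crude constant, differentiating and integrating the value function improves it, and a limit of infinitely many improvements gives the final constant.

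We show that neither bound is needed. Until the first intervention the belief moves deterministically, so the value of waiting $n$ days and then intervening can be written down. Its slope involves just one unknown, the difference in value between the two reset beliefs. Evaluating the slope between those same two beliefs gives a linear equation for the unknown, and the theorems follow from its solution.

The paper makes three contributions. (1) We give a complete proof of Theorems 1 and 2 of [5] that has one lemma and uses neither value iteration nor derivatives (Appendices A and B). (2) We remove the discount factor from the hypotheses, which for linear rewards leaves no restriction on the arm. (3) We carry the argument over to average rewards and to imprecise observations, where it also corrects one condition of [5].

## 2 BACKGROUND

### 2.1 Restless Multi-Armed Bandits

An RMAB is a collection of independent Markov Decision Processes (MDPs), called arms, each with a passive action 0 and an active action 1. All arms evolve at every step, but only a limited number may be active. The planner maximizes the total discounted or long-run average reward.

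### 2.2 Whittle Index solution technique

Whittle [10] separates the arms by replacing the budget with a subsidy $m$, paid whenever an arm is passive. The index of a state is the least subsidy at which passivity is optimal there. An arm is *indexable* if the set of states where passivity is optimal grows from nothing to everything as $m$ increases. Threshold optimality for a single subsidized arm is the usual first step towards both indexability and fast index computation. That single-arm problem is our subject.

### 2.3 Related Work

Liu and Zhao [3] solve a two-state model in which the action does not affect the transitions. Mate et al. [4] introduce Collapsing Bandits, in which it does, and give sufficient conditions for threshold optimality with linear rewards. The closest work is [5], which widens those conditions and allows nonlinear rewards. We take from it the model and the strategy of proving that the difference of the two action values is monotone.

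More recently, Niño-Mora and Pellitero García [7] use partial conservation laws to treat an adherence model with linear rewards and a single reset belief. Krishna, Meshram and Kaza [2, 6] study more than two latent states through Lipschitz bounds on the value function. Their rewards are linear in the belief, and their conditions ask for a margin in the difference between the two actions' rewards. In our model that difference is constant.

Viewing a restart decision as a stopping problem is classical; see, for example, Katehakis and Veinott [1]. Both [3] and [7] evaluate threshold policies through the waiting time until activation. We borrow this device, but maximize over all waiting times before anything is known about the optimal policy.

## 3 PROBLEM FORMULATION

We use the model of [5]. The state of an arm is the belief $b\in[0,1]$ that the patient is adhering. The passive action moves it to
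$$\tau(b)=bP^p_{11}+(1-b)P^p_{01}.$$
The active action resets it to $P^a_{11}$ with probability $b$, and to $P^a_{01}$ otherwise. Put
$$\Delta_p=P^p_{11}-P^p_{01},\qquad \Delta_a=P^a_{11}-P^a_{01}.$$
The constraints on the transitions in [5] imply $0<\Delta_p,\Delta_a<1$, and we assume nothing else about them. The $t$-fold iterate $\tau_t$ of $\tau$ is affine with slope $\Delta_p^t$, and $\tau_0$ is the identity.

A *slope* of a function $f$ on $[0,1]$ is a quotient $(f(y)-f(x))/(y-x)$ with $x<y$. The reward $\rho$ has all its slopes in $[r,R]$, where $0\le r\le R$ and $R>0$. For differentiable $\rho$, the mean value theorem lets us take the constants $r=\rho'_{min}$ and $R=\rho'_{max}$ of [5]. A constant reward is a trivial case, since a constant action is then optimal.

Fix a subsidy $m\in\mathbb R$ and a discount factor $\beta\in[0,1)$. We use the following standard fact [8, Ch. 6]. The optimal value function $V$ is the unique bounded solution of
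$$
V=\max\{Q_0,Q_1\},\qquad
\begin{aligned}
Q_0(b)&=m+\rho(b)+\beta V(\tau(b)),\\
Q_1(b)&=\rho(b)+\beta\big(bV(P^a_{11})+(1-b)V(P^a_{01})\big),
\end{aligned}
\tag{1}
$$
and a stationary policy is optimal exactly when it selects a maximizing action in every state. We write $D=Q_0-Q_1$ for the advantage of passivity. Our results hold on all of $[0,1]$, and hence on the chains of reachable beliefs considered in [5].

## 4 THRESHOLD OPTIMALITY

### 4.1 Forward and Reverse Thresholds

**Definition 1** (Threshold Policies [4]). A *forward* threshold policy is passive exactly when $b>b_{th}$, for some real $b_{th}$. A *reverse* threshold policy is active exactly when $b>b_{th}$.

**Theorem 1** (Forward Threshold Optimality). *For every $m$ and every $\beta\in[0,1)$, the advantage $D$ is non-decreasing and a forward threshold policy is optimal, provided that*
$$\Delta_aR\le\Delta_p r. \tag{2}$$

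*Proof Sketch.* Let $\lambda=(V(P^a_{11})-V(P^a_{01}))/\Delta_p$. It suffices to show that every slope of $V$ is at least $\lambda$. Maximizing over the time of the first intervention shows that each slope is a weighted average of $\lambda$ and a number between $r/(1-\beta\Delta_p)$ and $R/(1-\beta\Delta_p)$. For the slope between the reset beliefs, this statement is a linear equation in $\lambda$. Under Eq. 2 its solution is at most $r/(1-\beta\Delta_p)$, so every such average is at least $\lambda$. Appendix A gives the complete proof. □

**Theorem 2** (Reverse Threshold Optimality). *For every $m$ and every $\beta\in[0,1)$, the advantage $D$ is non-increasing and a reverse threshold policy is optimal, provided that*
$$\Delta_pR\le\Delta_a r. \tag{3}$$

*Proof Sketch.* The same equation now gives $\lambda\ge R/(1-\beta\Delta_p)$, so no slope of $V$ exceeds $\lambda$. See Appendix B. □

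**Corollary 1** (Theorems 1 and 2 of [5]). *Let*
$$\kappa=\frac{1-\beta\max\{\Delta_p,\Delta_a\}}{1-\beta\min\{\Delta_p,\Delta_a\}}.$$
*For every subsidy, a forward threshold policy is optimal if $\kappa\Delta_p/\Delta_a\ge\rho'_{max}/\rho'_{min}$, and a reverse threshold policy is optimal if $\Delta_p/(\kappa\Delta_a)\le\rho'_{min}/\rho'_{max}$.*

*Proof.* Since $0<\kappa\le1$, the first condition implies Eq. 2 and the second implies Eq. 3. □

A routine limit, given in Appendix C, also covers the case $\beta=1$ considered in [5].

**Theorem 3** (Average Reward). *Under the average reward criterion and for every subsidy, a forward threshold policy is optimal if Eq. 2 holds, and a reverse threshold policy is optimal if Eq. 3 holds.*

### 4.2 Application to Collapsing Bandits

Collapsing Bandits have $\rho(b)=b$. Setting $r=R=1$ in Theorems 1–3 gives the following.

**Corollary 2.** *For a Collapsing Bandit arm, under either criterion and for every subsidy, a forward threshold policy is optimal if $\Delta_a\le\Delta_p$, and a reverse threshold policy is optimal if $\Delta_a\ge\Delta_p$.*

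**Remark 1.** Theorems 3 and 4 of [5] reach these conclusions under the further assumption $\Delta_a+\Delta_p\le1/\beta$. Corollary 2 covers every arm. Thus the "dual" policies of [4], which have two thresholds, are never needed, as was conjectured there.

**Remark 2.** Theorem 1 of [4] states that a Collapsing Bandit is indexable under both criteria if, for each arm and subsidy, a forward or reverse threshold policy is optimal. By Corollary 2, this hypothesis always holds. None of our proofs uses that theorem.

## 5 HANDLING IMPRECISE OBSERVATIONS

Patients may misreport their adherence. In the two-observation model of [5], a call produces a positive response with probability $\Theta(b)$, an affine function with slope $\Delta_e\in[-1,1]$. We keep the names $P^a_{11}$ and $P^a_{01}$ for the beliefs after a positive and a negative response. The only change to Eq. 1 is then
$$Q_1(b)=\rho(b)+\beta\big(\Theta(b)V(P^a_{11})+(1-\Theta(b))V(P^a_{01})\big). \tag{4}$$

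**Theorem 4** (Imprecise Observations). *In this model, Theorems 1 and 2 hold with $\Delta_a\Delta_e$ in place of $\Delta_a$.*

The proof is in Appendix D. The forward condition in Theorem 5 of [5] implies $\Delta_aR\le\Delta_pr$ just as in Corollary 1. Since $\Delta_e\le1$, that theorem follows.

**Remark 3.** The reverse condition in Theorem 6 of [5] is printed as
$$\frac{\Delta_p\,(1-\beta\min\{\Delta_p,\Delta_a\Delta_e\})}{\Delta_a\,(1-\beta\max\{\Delta_p,\Delta_a\Delta_e\})}\le\frac{\rho'_{min}}{\rho'_{max}}. \tag{5}$$
Appendix D shows by example that this is not sufficient. For $\Delta_e>0$, replacing the leading $\Delta_a$ in the denominator by $\Delta_a\Delta_e$ gives a statement that follows from Theorem 4.

## 6 DISCUSSION AND CONCLUSION

The argument of [5] compares a worst-case lower bound on the passive slope with a worst-case upper bound on the active slope. However those two bounds are derived, comparing them costs the factor $\kappa$. Both slopes depend on the same number $\lambda$, and keeping it as an unknown removes both the bounds and the loss. The argument relies on a one-dimensional belief with affine passive dynamics. We do not know whether it extends to the multi-state models of [2, 6].

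## A PROOF OF THEOREM 1

Put
$$\lambda=\frac{V(P^a_{11})-V(P^a_{01})}{\Delta_p},\qquad u_-=\frac{r}{1-\beta\Delta_p},\qquad u_+=\frac{R}{1-\beta\Delta_p}.$$
Writing "const" for terms that do not depend on $b$, we have
$$Q_1(b)=\rho(b)+\beta\Delta_p\lambda\,b+\text{const}. \tag{6}$$
Hence $D(b)=\beta V(\tau(b))-\beta\Delta_p\lambda b+\text{const}$. As $\tau$ has slope $\Delta_p$, we obtain:

**Fact 1.** *Every slope of $D$ equals $\beta\Delta_p(\sigma-\lambda)$ for some slope $\sigma$ of $V$.*

**Lemma 1.** *Every slope of $V$ has the form*
$$(1-\theta)u+\theta\lambda\qquad\text{with }\theta\in[0,\beta\Delta_p]\text{ and }u\in[u_-,u_+]. \tag{7}$$

*Proof.* The value of waiting $n\ge0$ days, intervening, and then acting optimally is
$$U_n(b)=\sum_{t=0}^{n-1}\beta^t\big(m+\rho(\tau_t(b))\big)+\beta^nQ_1(\tau_n(b)).$$
Unrolling Eq. 1 gives $V(b)\ge U_n(b)$, with equality at the first $n$ for which the active action is optimal at $\tau_n(b)$. If there is no such $n$, then $V(b)-U_n(b)=\beta^n(V-Q_1)(\tau_n(b))\to0$. In both cases $V(b)=\sup_nU_n(b)$.

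By Eq. 6, every slope of $U_n$ equals
$$\sum_{t=0}^{n}(\beta\Delta_p)^t\rho_t+(\beta\Delta_p)^{n+1}\lambda,$$
where each $\rho_t\in[r,R]$ is a slope of $\rho$. Summing the geometric series shows that this has the form in Eq. 7, with $\theta=(\beta\Delta_p)^{n+1}$.

The numbers in Eq. 7 are a continuous image of a closed rectangle, so they form an interval $[c,d]$. For $x<y$ we therefore have
$$U_n(x)+c(y-x)\le U_n(y)\le U_n(x)+d(y-x).$$
Taking suprema over $n$ gives the same inequalities for $V$. □

The slope of $V$ between $P^a_{01}$ and $P^a_{11}$ is $\Delta_p\lambda/\Delta_a$. By Lemma 1 it equals $(1-\theta_0)u_0+\theta_0\lambda$ for some $\theta_0,u_0$ as in Eq. 7. Since $\Delta_a\theta_0<\Delta_p$, we can solve for $\lambda$:
$$\lambda=\frac{\Delta_a(1-\theta_0)}{\Delta_p-\Delta_a\theta_0}\,u_0. \tag{8}$$

Now assume Eq. 2. Then $\Delta_a\le\Delta_p$, so the denominator in Eq. 8 is at least $\Delta_p(1-\theta_0)$, and
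$$\lambda\le\frac{\Delta_a}{\Delta_p}\,u_+\le u_-.$$
By Lemma 1, every slope of $V$ is at least $\lambda$. By Fact 1, $D$ is non-decreasing.

The slopes of $D$ are bounded, so it is continuous. Let $b_{th}$ be the largest $b$ with $D(b)\le0$, or $-1$ if there is none. The policy that is passive exactly when $b>b_{th}$ attains the maximum in Eq. 1, and is therefore optimal. □

## B PROOF OF THEOREM 2

Fact 1, Lemma 1 and Eq. 8 did not use Eq. 2. Under Eq. 3 we have $\Delta_a\ge\Delta_p$, so the positive denominator in Eq. 8 is at most $\Delta_p(1-\theta_0)$, and
$$\lambda\ge\frac{\Delta_a}{\Delta_p}\,u_-\ge u_+.$$
Thus every slope of $V$ is at most $\lambda$, and $D$ is continuous and non-increasing. Let $b_{th}$ be the largest $b$ with $D(b)\ge0$, or $-1$ if there is none. The policy that is active exactly when $b>b_{th}$ is optimal. □

## C PROOF OF THEOREM 3

We follow the standard vanishing-discount argument [9]. Write $V_\beta$ and $D_\beta$ to show the dependence on $\beta$. The denominator in Eq. 8 is at least $\Delta_p(1-\Delta_a)$, and $u_+\le R/(1-\Delta_p)$. By Lemma 1, the slopes of $V_\beta$ are therefore bounded uniformly in $\beta$. Also, $|(1-\beta)V_\beta(0)|\le|m|+\max|\rho|$.

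By the Arzelà–Ascoli theorem, along some sequence $\beta\uparrow1$ the functions $V_\beta-V_\beta(0)$ converge uniformly to a continuous $h$, and $(1-\beta)V_\beta(0)$ converges to a number $g$. Subtracting $\beta V_\beta(0)$ from Eq. 1 and passing to the limit gives
$$g+h(b)=\rho(b)+\max\big\{m+h(\tau(b)),\ bh(P^a_{11})+(1-b)h(P^a_{01})\big\}. \tag{9}$$
The difference of the two entries is the uniform limit of $D_\beta$. It is continuous, non-decreasing under Eq. 2, and non-increasing under Eq. 3. As before, a threshold policy of the stated type attains the maximum in every state.

Sum Eq. 9 along the beliefs $b_0,b_1,\dots$ visited by any policy, and take expectations. The expected reward over $T$ steps, including subsidies, is at most $Tg+h(b_0)-\mathbb E[h(b_T)]$, with equality for the threshold policy. Since $h$ is bounded, that policy has average reward $g$ and no policy does better. □

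## D PROOF OF THEOREM 4

Redefine $\lambda=\Delta_e\big(V(P^a_{11})-V(P^a_{01})\big)/\Delta_p$. Then Eq. 6 still holds, and so do Fact 1 and Lemma 1. If $\sigma$ is the slope of $V$ between the reset beliefs, then $\Delta_p\lambda=\Delta_a\Delta_e\sigma$. This gives Eq. 8 with $\Delta_a\Delta_e$ in place of $\Delta_a$.

If $\Delta_e>0$, the rest of Appendices A and B applies with the same substitution. If $\Delta_e\le0$, the reverse condition cannot hold, and Eq. 8 gives $\lambda\le0\le u_-$, which yields the forward conclusion. □

**Example for Remark 3.** Take $\rho(b)=b$, any $\beta\in(0,1)$, and
$$(P^p_{01},P^p_{11})=(0.1,0.3),\qquad (P^a_{01},P^a_{11})=(0.2,0.8),\qquad \Theta(b)=0.5+0.1b.$$
The left side of Eq. 5 is at most $0.2/(0.6\cdot0.8)<1$, so Eq. 5 holds.

Here $u_-=u_+=:u$ and $\Delta_a\Delta_e=0.06$, so Eq. 8 gives $0\le\lambda\le0.3u$. Every slope of $D$ has the form $\beta\Delta_p(1-\theta)(u-\lambda)>0$, so $D$ is strictly increasing for every $m$.

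The slopes of $V$ lie in $[0,u]$, which gives $|D-m|\le u$. Moreover, $V$ is $1/(1-\beta)$-Lipschitz in $m$, so $D(1/2)$ is continuous in $m$ and vanishes for some subsidy. For that subsidy, only the active action is optimal at the reset belief $0.2$, and only the passive action is optimal at the reset belief $0.8$. No reverse threshold policy makes both choices.
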